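\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HG}{\mathcal{H}G}
\newcommand{\xbar}{\bar{x}}
\newcommand{\ybar}{\bar{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\img}{img}
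\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{Newton's Method for Non-smooth Under-determined Systems without Uniform Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the pseudo-inverse Newton iteration for $n$ non-smooth equations in $m\ge n$ unknowns. Apart from continuity, we assume only pointwise Newton differentiability at the zeros, with full rank differentials whose pseudo-inverses are bounded. We prove that the iterates converge Q-super-linearly when started near any zero outside a closed exceptional set of topological dimension at most $m-n-1$. For $m=n$ this is the classical non-smooth Newton theorem. For $m>n$ it is sharp, since every compact nowhere dense subset of an affine solution set occurs as an exceptional set. If the Clarke Jacobian has full rank, the exceptional set is nowhere dense among the zeros, and a restart rule removes it: after finitely many restarts the unmodified iteration runs forever and converges Q-super-linearly, or Q-quadratically for strongly semi-smooth equations. The results cover complementarity constraints without strict complementarity.
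\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's method, under-determined systems, semi-smoothness, non-isolated solutions, topological dimension

\section{Introduction}
This paper concerns the computation of one solution of
\[
  G(x)=0,
\]
where $G:U\subseteq\R^m\to\R^n$, $m\ge n$, need not be differentiable. We write $\Z$ for the set of zeros. The simplest Newton-type method projects the current point onto the solutions of a linearized equation,
\begin{equation}\label{eq:newton}
  x^{k+1}=x^k-H_k^{+}G(x^k),\qquad H_k\in\HG(x^k),
\end{equation}
where $\HG$ is a generalized derivative.

For smooth maps this iteration goes back to Ben-Israel~\cite{Ben}, and it is well understood~\cite{WalWat,PolTre}. For non-smooth square systems, super-linear convergence follows from bounded inverses and from Newton differentiability at the solution alone. This is the theorem of Kummer~\cite{Kum} and of Qi and Sun~\cite{QiSun}; see also~\cite{CNQ}.

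The work closest to ours is that of Pinta~\cite{Pin}, who treats~\eqref{eq:newton} for non-smooth maps with $m>n$. His main result~\cite[Theorem 3.9]{Pin} states that $\dist(x^k,\Z)$ decreases super-linearly. Besides full rank and bounded pseudo-inverses, it has four hypotheses: $G$ is Lipschitz, $G$ is \emph{uniformly} Newton differentiable on $\Z$, the projection onto $\Z$ is Lipschitz, and $\HG$ is \emph{geometrically compatible} with $\Z$. The last one is verified there for single-valued, uniformly continuous differentials. Uniformity fails at the corners of $\Z$ created by complementarity constraints, and convergence of the iterates is not obtained.

Other results for non-isolated solutions use a different step. The LP-Newton method~\cite{FFH} solves a linear program in each iteration, and it is quadratically convergent for complementarity systems under a piecewise error bound~\cite{FHIS}. The bundle method of Charisopoulos and Davis~\cite{ChaDav} uses up to $m$ linearizations per iteration. It needs an error bound and a form of semi-smoothness that is again uniform along $\Z$. Ding, Feng and Li~\cite{DFL} and Ge, Chen and Jiang~\cite{GCJ} correct the iterate before the Newton step, using the polyhedral structure of projection and minimax problems. These methods do not need our rank assumption, but their analyses do not address~\eqref{eq:newton} under pointwise hypotheses.

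Our main result, Theorem~\ref{thm:main}, drops all four hypotheses of~\cite{Pin} and keeps the iteration unchanged. The iterates themselves converge Q-super-linearly near every zero outside a closed set $\X$ with
\[
  \dim\X\le m-n-1 .
\]
The set $\X$ is empty for $m=n$, and it is empty under the hypotheses of~\cite{Pin}, so both earlier theorems are special cases. In general the bound cannot be improved (Proposition~\ref{prop:sharp}). When the Clarke Jacobian has full rank, we show that $\X$ is nowhere dense in $\Z$ and contains only zeros at which a modulus of non-uniformity is at least $1/3$ (Theorem~\ref{thm:regular}). Under the same rank condition, finitely many restarts suffice to obtain Q-super-linear convergence near \emph{every} zero (Theorem~\ref{thm:restart}).

Several of our tools are classical. We use a Baire category argument, and the decomposition of a set with a cone condition into Lipschitz graphs, which is standard in geometric measure theory~\cite[Chapter 15]{Mat}. The directions $\sigma$ of Section~\ref{sec:semi} come from the proofs of the non-smooth inverse and open mapping theorems~\cite{Cla,Pou}. The principle that semi-smoothness improves at most points appears in the work of Gfrerer and Outrata~\cite{GfrOut}, who obtain strict differentiability almost everywhere. That result does not apply here, because $\Z$ is itself a null set.

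\subsection{Notation, Definitions and Basic Properties}
Norms are Euclidean or spectral. We write $\B_r(x)$ and $\B_r[x]$ for open and closed balls, and $\Sph$ for the unit sphere of $\R^n$. If $H\in\R^{n\times m}$ has rank $n$, then $H^+=H^T(HH^T)^{-1}$, and $P_H=H^+H$ is the orthogonal projector onto $(\ker H)^\perp$.

\begin{proposition}\label{prop:proj}
Let $P,Q$ be orthogonal projectors of equal rank. Then $\|P-Q\|=\|P(\Id-Q)\|$. If $\|P-Q\|\le\gamma<1$, then $\|(\Id-P)v\|\ge\sqrt{1-\gamma^2}\,\|v\|$ for $v\in\ker Q$.
\end{proposition}
The identity is~\cite[Theorem 2.5.1]{GVL}, and the inequality follows from Pythagoras' theorem.

By $\dim$ we denote the topological dimension. It is invariant under homeomorphisms, and only the empty set has dimension $-1$. We need the following facts~\cite[Theorems III\,1, III\,2, IV\,3]{HurWal}.
\begin{proposition}\label{prop:dim}
For subsets of Euclidean spaces, $\dim$ is monotone under inclusion. A countable union of compact sets of dimension at most $d$ has dimension at most $d$. A subset of $\R^d$ has dimension $d$ if it has an interior point, and at most $d-1$ otherwise.
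\end{proposition}

\begin{definition}
A continuous map from an $(n-1)$-dimensional sphere into $\R^n\setminus\{0\}$ is \emph{essential} if it is not homotopic in $\R^n\setminus\{0\}$ to a constant.
\end{definition}
By Brouwer's theorem, the inclusion of $\Sph$ is essential. If a map is continuous on an $n$-dimensional disc and essential on its boundary, it has a zero inside the disc. If $h$ maps continuously into a sphere on which $G$ has no zero and $G\circ h$ is essential, then $G$ is essential on that sphere.

\section{Newton Differentiability}
We first fix the hypotheses. We then measure how far pointwise Newton differentiability is from being uniform.

\begin{definition}[Newton Differentiability]
The map $G$ is \emph{pointwise Newton differentiable} at $z$, with differential $\HG:U\rightrightarrows\R^{n\times m}$, if
\begin{equation}\label{eq:nd}
  \sup_{H\in\HG(x)}\|G(x)-G(z)-H(x-z)\|=o(\|x-z\|)\quad\text{as }x\to z.
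\end{equation}
It is \emph{uniformly Newton differentiable} on a set if~\eqref{eq:nd} holds uniformly for $z$ in that set.
\end{definition}

The following is assumed throughout the paper.
\begin{assumption}\label{ass}
The set $U\subseteq\R^m$ is open, $m\ge n\ge1$, and $G:U\to\R^n$ is continuous. At every point of $\Z=G^{-1}(0)$, the map $G$ is pointwise Newton differentiable with the same nowhere empty differential $\HG$. There is $\Omega>0$ such that, for all $x\in U$, each $H\in\HG(x)$ has rank $n$ and $\|H^+\|\le\Omega$.
\end{assumption}

For $H\in\HG(x)$ we call $y=x-H^+G(x)$ the \emph{Newton point}. It is the projection of $x$ onto
\[
  \A(x,H)=\{w\in\R^m\mid G(x)+H(w-x)=0\}=y+\ker H .
\]
For all $w\in\R^m$,
\begin{equation}\label{eq:dist}
  \dist(w,\A(x,H))=\|P_H(w-y)\|\le\Omega\|G(x)-H(x-w)\|.
\end{equation}
In particular, for each fixed $z\in\Z$,
\begin{equation}\label{eq:pointwise}
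  \sup_{H\in\HG(x)}\dist(z,\A(x,H))=o(\|x-z\|)\quad\text{as }x\to z .
\end{equation}

\begin{definition}[Modulus of Non-uniformity]
For $\xbar\in\Z$, let $\eta(\xbar)\in[0,\infty]$ be the infimum of all $\eps>0$ such that
\begin{equation}\label{eq:eta}
  \dist(z,\A(x,H))\le\eps\|x-z\|\quad\text{for all }H\in\HG(x)
\end{equation}
holds whenever $x\in U$ and $z\in\Z$ are both sufficiently close to $\xbar$.
\end{definition}

\begin{remark}\label{rem:eta}
By~\eqref{eq:dist}, uniform Newton differentiability on $\Z$ gives $\eta=0$. Uniform weak Newton differentiability with constant $M$, in the sense of~\cite{Pin}, gives $\eta\le M\Omega$.
\end{remark}

\begin{lemma}\label{lem:baire}
Fix $\eps>0$. For $j\ge1$, let $E_j$ be the set of zeros $z$ for which~\eqref{eq:eta} holds for all $x\in U\cap\B_{1/j}(z)$. The sets $E_j$ are closed in $\Z$ and cover $\Z$. The zeros with $\eta\le\eps$ are dense in $\Z$.
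\end{lemma}
\begin{proof}
The sets cover $\Z$ by~\eqref{eq:pointwise}. Let $z_i\in E_j$ converge to $z\in\Z$, and let $x\in U\cap\B_{1/j}(z)$. Then~\eqref{eq:eta} holds for $x$ and $z_i$ when $i$ is large, and it passes to the limit. So $E_j$ is closed in $\Z$.

The space $\Z$ is locally compact. By Baire's theorem, the relative interiors of the $E_j$ have a dense union. If $\xbar$ is interior to $E_j$, choose $\delta\le1/(2j)$ with $\Z\cap\B_\delta(\xbar)\subseteq E_j$. Then~\eqref{eq:eta} holds on $\B_\delta(\xbar)$, so $\eta(\xbar)\le\eps$.
\end{proof}

\subsection{Examples}
A locally Lipschitz map that is semi-smooth at $z$ satisfies~\eqref{eq:nd} with the Clarke Jacobian $\partial^CG$ as differential~\cite{QiSun}. If it is strongly semi-smooth, the remainder is $O(\|x-z\|^2)$. The next two examples show that for $m>n$ the behavior of~\eqref{eq:newton} can differ from the square case.

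\begin{example}[A Corner]\label{ex:corner}
Let $G(s,t)=a|s|+t$ with $a>0$, and $\HG=\partial^CG$. Assumption~\ref{ass} holds with $\Omega=1$. For $x=(s,t)$, $H=(b,1)\in\HG(x)$ and a zero $z=(s',-a|s'|)$, the remainder in~\eqref{eq:nd} is $bs'-a|s'|$. It vanishes if $ss'>0$, and otherwise its modulus is at most $2a|s'|\le2a\|x-z\|$. Its modulus equals $a\|x-z\|$ when $x=(-s',-a|s'|)$. Hence $0<\eta(0)\le2a$, and $G$ is not uniformly Newton differentiable on $\Z$.

If $a>1$ and $\lambda>0$, one Newton step maps $\lambda(\pm1,a)$ to $q\lambda(\mp1,a)$, where $q=(a^2-1)/(a^2+1)$. These iterates converge to the origin only linearly.
\end{example}

\begin{example}[A Thin Zero Set]\label{ex:thin}
Let $G(s,t)=a|s|+|t|$ with $a>1$. Let $\HG(x)$ consist of the gradients $(\pm a,\pm1)$ of the linear pieces active at $x$. Assumption~\ref{ass} holds, $\Z=\{0\}$ and $\eta(0)=0$. The linearly convergent sequences of Example~\ref{ex:corner} also satisfy~\eqref{eq:newton} for this map.
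\end{example}

\section{Under-determined Problems}
A sequence satisfying~\eqref{eq:newton} is called a \emph{Newton sequence}. For such a sequence we abbreviate $P_k=P_{H_k}$ and $\A_k=\A(x^k,H_k)$. We aim at the following form of convergence.

\begin{definition}[Fast Sequences and the Exceptional Set]
A Newton sequence is \emph{fast} if it converges to some $x^*\in\Z$ and there is $C$ such that, for all large $k$,
\begin{align}
  \|x^{k+1}-x^*\|&\le C\dist(x^*,\A_k),\label{eq:fast1}\\
  \|x^k-x^*\|&\le C\dist(x^k,\Z).\label{eq:fast2}
\end{align}
A zero is \emph{attracting} if it has a neighborhood such that every Newton sequence started there, with any choice of the $H_k$, stays in $U$ and is fast. The remaining zeros form the \emph{exceptional set} $\X$. By definition, $\X$ is closed in $\Z$.
\end{definition}

\begin{remark}\label{rem:rates}
By~\eqref{eq:pointwise}, a fast sequence satisfies
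\[
  \|x^{k+1}-x^*\|=o(\|x^k-x^*\|),\qquad \dist(x^{k+1},\Z)=o(\dist(x^k,\Z)).
\]
The second relation is the conclusion of~\cite[Theorem 3.9]{Pin}. If the remainder in~\eqref{eq:nd} is $O(\|x-x^*\|^{1+p})$ at the single point $z=x^*$, then by~\eqref{eq:dist} both rates have Q-order $1+p$. If this remainder vanishes near $x^*$, the sequence reaches $x^*$ in finitely many steps.
\end{remark}

For comparison with~\cite{Pin} we recall its geometric hypothesis.
\begin{definition}[{\cite[Definition 3.6]{Pin}}]
The differential is \emph{geometrically compatible} with $\Z$ if there are $C_0\ge1$ and $\delta_0>0$ with the following property. If $\dist(x,\Z)<\delta_0$ and $H\in\HG(x)$, then the Newton point $y$ has a unique nearest zero $\ybar$, and $\|y-\ybar\|\le C_0\dist(\ybar,\A(x,H))$.
\end{definition}

Our first lemma is what makes uniformity unnecessary. A Newton step does not change the component of the error in $\ker H_k$. If consecutive kernels are close, this component can only decay slowly. So it must be negligible whenever the sequence converges at a good linear rate.

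\begin{lemma}[Self-improvement]\label{lem:improve}
Let a Newton sequence converge to $x^*\in\Z$. Suppose that $\|P_{k+1}-P_k\|\le\gamma<1$ for large $k$, and that $\|x^k-x^*\|=O(q^k)$ with $0<q<\sqrt{1-\gamma^2}$. Then~\eqref{eq:fast1} holds.
\end{lemma}
\begin{proof}
Put $c=\sqrt{1-\gamma^2}$, $e_k=\|x^k-x^*\|$, $a_k=\dist(x^*,\A_k)$ and $t_k=\|(\Id-P_k)(x^k-x^*)\|$. Since $x^{k+1}-x^k\in\img P_k$,
\[
  x^{k+1}-x^*=(\Id-P_k)(x^k-x^*)+P_k(x^{k+1}-x^*).
\]
The last term has norm $a_k$ by~\eqref{eq:dist}. Using Proposition~\ref{prop:proj} we get, for large $k$,
\begin{equation}\label{eq:rec}
  e_{k+1}\le t_k+a_k,\qquad t_{k+1}\ge c\,t_k-a_k .
\end{equation}
Fix $\lambda\in(q,c)$ and let $\theta=c-\lambda\in(0,1)$. By~\eqref{eq:pointwise}, there is $k_0$ such that both~\eqref{eq:rec} and $a_k\le\frac12\theta\lambda e_k$ hold for $k\ge k_0$.

Suppose that $t_k>0$ and $a_k\le\theta t_k$ for some $k\ge k_0$. Then $t_{k+1}\ge\lambda t_k>0$ and $e_{k+1}\le2t_k$, so
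\[
  a_{k+1}\le\theta\lambda t_k\le\theta t_{k+1}.
\]
By induction, $e_j\ge t_j\ge\lambda^{j-k}t_k$ for all $j\ge k$. This contradicts $e_j=O(q^j)$. Hence $t_k\le a_k/\theta$ for all $k\ge k_0$, and~\eqref{eq:rec} gives $e_{k+1}\le(1+1/\theta)a_k$.
\end{proof}

The second lemma shows that it is enough to control a subset of the zeros.

\begin{lemma}\label{lem:criterion}
Let $\Gamma\subseteq\Z$ be compact, and let $V\subseteq U$ be an open ball centered at $\xbar\in\Gamma$. Suppose that for all $x,x'\in V$, $H\in\HG(x)$ and $H'\in\HG(x')$:
\begin{enumerate}
\item[(a)] $\dist(z,\A(x,H))\le\frac13\|x-z\|$ for all $z\in\Gamma$;
\item[(b)] the affine space $x+\img P_H$ meets $\Gamma$;
\item[(c)] $\|P_H-P_{H'}\|\le4\sqrt2/9$.
\end{enumerate}
Then $\xbar$ is attracting.
\end{lemma}
\begin{proof}
Let $x\in V$ and $H\in\HG(x)$, with Newton point $y$. Take $z\in\Gamma\cap(x+\img P_H)$. Then $z-y\in\img P_H$, so
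\[
  \|z-y\|=\dist(z,\A(x,H))\le\tfrac13(\|x-y\|+\|y-z\|).
\]
This proves the first inequality in
\begin{equation}\label{eq:contract}
  \dist(y,\Gamma)\le\tfrac12\|x-y\|,\qquad \|x-y\|\le\tfrac43\dist(x,\Gamma).
\end{equation}
The second follows from $\|x-y\|=\dist(x,\A(x,H))$ and from (a), applied to a point of $\Gamma$ nearest to $x$.

Let $x^0$ be so close to $\xbar$ that $\B_{5\|x^0-\xbar\|}[\xbar]\subseteq V$. While the iterates are in $V$, their distance to $\Gamma$ contracts by the factor $2/3$, and the steps have total length at most $4\dist(x^0,\Gamma)\le4\|x^0-\xbar\|$. By induction the iterates stay in that closed ball. They converge to some $x^*\in\Gamma\cap V$, and
\[
  \|x^k-x^*\|\le4\dist(x^k,\Gamma)=O((2/3)^k).
\]
For $\gamma=4\sqrt2/9$ we have $\sqrt{1-\gamma^2}=7/9>2/3$, so Lemma~\ref{lem:improve} gives~\eqref{eq:fast1}.

If $x\in\Z\cap V$, then $y=x$, and~\eqref{eq:contract} shows that $x\in\Gamma$. Thus $\dist(x^k,\Gamma)=\dist(x^k,\Z)$ for large $k$, which gives~\eqref{eq:fast2}.
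\end{proof}

\begin{theorem}[Super-linear Convergence under Pointwise Newton Differentiability]\label{thm:main}
Let Assumption~\ref{ass} hold. Every Newton sequence started sufficiently near a point of $\Z\setminus\X$ converges Q-super-linearly to a zero, with the rates of Remark~\ref{rem:rates}, and the exceptional set $\X$ has the following properties.
\begin{enumerate}
\item[(i)] It is covered by countably many bi-Lipschitz images of compact nowhere dense subsets of $\R^{m-n}$. In particular,
\[
  \dim\X\le m-n-1 .
\]
\item[(ii)] It is empty if $\eta=0$ on $\Z$ and $\HG$ is geometrically compatible with $\Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the definition of $\X$ and Remark~\ref{rem:rates}, only (i) and (ii) need proof.

(i) We first cover $\Z$ by Lipschitz graphs. Let $\eps=1/20$, and take the sets $E_j$ of Lemma~\ref{lem:baire}. Choose a finite family of orthogonal projectors of rank $n$ such that every orthogonal projector of rank $n$ is within $\eps$ of a member. Consider an index $j$, a member $Q$ of the family, and a closed ball $D\subseteq U$ with rational center and radius and with diameter less than $1/(2j)$. Put
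\[
  F=\{z\in E_j\cap D\mid \|P_H-Q\|\le\eps\text{ for some }H\in\HG(z)\},
\]
and let $\Gamma$ be the closure of $F$. It is a compact subset of $E_j\cap D$. There are countably many such sets $\Gamma$, and they cover $\Z$.

Let $z,z'\in F$, and let $H\in\HG(z)$ satisfy $\|P_H-Q\|\le\eps$. Since $\A(z,H)=z+\ker H$ and $z'\in E_j$, we have $\|P_H(z'-z)\|\le\eps\|z'-z\|$. Hence $\|Q(z'-z)\|\le2\eps\|z'-z\|$, and therefore
\[
  \|Q(z'-z)\|\le3\eps\|(\Id-Q)(z'-z)\|.
\]
This extends to $z,z'\in\Gamma$ by continuity. Consequently
\[
  \Gamma=\{u+\varphi(u)\mid u\in Y\},
\]
where $Y=(\Id-Q)\Gamma\subseteq\ker Q$ is compact and $\varphi:Y\to\img Q$ is Lipschitz with constant $3\eps$.

We claim that $\xbar\in\Gamma$ is attracting whenever $(\Id-Q)\xbar$ is an interior point of $Y$ relative to $\ker Q$. Translate so that $\xbar=0$; then $\varphi(0)=0$. Choose $\rho>0$ with $Y_0=\ker Q\cap\B_\rho[0]\subseteq Y$. Let $V\subseteq U$ be an open ball around $0$ of radius at most $\min\{\rho/4,1/(2j)\}$. We verify the hypotheses of Lemma~\ref{lem:criterion}. Let $x\in V$, $H\in\HG(x)$ and $P=P_H$.

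Every $z\in\Gamma$ lies in $E_j$ and satisfies $\|x-z\|<1/j$. So~\eqref{eq:eta} holds for $x$ and $z$, which gives (a).

Let $u\in\ker Q$ with $\|u\|=\rho$, and put $z=u+\varphi(u)$. By~\eqref{eq:dist},
\[
  \|Pz\|\le\dist(z,\A(x,H))+\dist(0,\A(x,H))\le\eps(\|z\|+2\|x\|)\le2\eps\rho .
\]
Thus $\|Pu\|\le\|Pz\|+\|\varphi(u)\|\le5\eps\rho=\rho/4$. Proposition~\ref{prop:proj} gives $\|P-Q\|\le1/4$. Any two such projectors $P$ therefore differ by at most $1/2<4\sqrt2/9$, which gives (c).

Since $\|P-Q\|\le1/4$, the map $\Id-P:\ker Q\to\ker P$ has an inverse $J$ with $\|J\|\le4/3$. Consider
\[
  u\longmapsto J(\Id-P)(x-\varphi(u)),\qquad u\in Y_0 .
\]
Its values have norm at most $\frac43(\frac14+\frac3{20})\rho<\rho$, and it is Lipschitz with constant $1/5$. So it has a fixed point $u\in Y_0$. This point satisfies $(\Id-P)(u+\varphi(u)-x)=0$, which gives (b). The claim follows.

We conclude that $\X\cap\Gamma$ lies in the graph of $\varphi$ over the relative boundary of $Y$. That boundary is compact and nowhere dense in $\ker Q\cong\R^{m-n}$, and $u\mapsto u+\varphi(u)$ is bi-Lipschitz. Proposition~\ref{prop:dim} now gives the dimension bound.

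(ii) Let $\xbar\in\Z$ and $\eps=1/(10C_0)$. Choose $\delta\le\delta_0$ such that $\B_\delta[\xbar]\subseteq U$ and~\eqref{eq:eta} holds on this ball. Let $x\in\B_{\delta/6}(\xbar)$ and $d=\dist(x,\Z)$, and let $y$ be a Newton point of $x$. Applying~\eqref{eq:eta} to a zero nearest to $x$ gives $\|x-y\|\le2d$. Hence $\|y-\ybar\|\le3d$ and $\|x-\ybar\|\le5d$, so $\ybar\in\B_\delta(\xbar)$. Compatibility and~\eqref{eq:eta} yield
\begin{equation}\label{eq:compat}
  \dist(y,\Z)\le5C_0\eps d=d/2 .
\end{equation}
It follows that a Newton sequence started in $\B_{\delta/30}(\xbar)$ stays in $\B_{\delta/6}(\xbar)$ and converges to a zero $x^*$. With $d_k=\dist(x^k,\Z)$ we have $\|x^k-x^*\|\le4d_k$, which is~\eqref{eq:fast2}.

To prove~\eqref{eq:fast1} we may assume that all $d_k$ are positive, since otherwise the sequence becomes constant. As $\eta(x^*)=0$, the inequality in~\eqref{eq:compat} holds near $x^*$ with arbitrarily small $\eps$. So $d_{k+1}=o(d_k)$. Let $z^k$ be the zero nearest to $x^k$, for $k\ge1$. Then
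\[
  \|P_k(x^{k+1}-z^k)\|=\dist(z^k,\A_k)=o(d_k).
\]
The step $x^{k+1}-x^k$ lies in $\img P_k$ and has length at least $d_k-d_{k+1}$. Therefore $\|P_k(x^k-z^k)\|\ge(1-o(1))d_k$. Since $\|x^k-z^k\|=d_k$, Pythagoras' theorem gives
\[
  \|(\Id-P_k)(x^{k+1}-z^k)\|=\|(\Id-P_k)(x^k-z^k)\|=o(d_k).
\]
Thus $\|z^k-x^*\|\le\|z^k-x^{k+1}\|+4d_{k+1}=o(d_k)$. Using compatibility once more,
\[
  d_{k+1}\le C_0\dist(z^{k+1},\A_k)\le C_0\dist(x^*,\A_k)+o(d_{k+1}).
\]
So~\eqref{eq:fast1} holds with $C=8C_0$.
\end{proof}

\begin{remark}
For $m=n$, part (i) says that $\X=\emptyset$. If $\Z$ is a topological manifold of dimension $m-n$, it says that $\X$ is nowhere dense in $\Z$. If $\dim\Z<m-n$, part (i) gives no information, and Example~\ref{ex:thin} shows that $\X=\Z$ is then possible. Part (ii) recovers~\cite[Theorem 3.9]{Pin} without its two Lipschitz hypotheses, and adds Q-super-linear convergence of the iterates.
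\end{remark}

Part (i) is sharp, even if uniformity is the only hypothesis of~\cite{Pin} that is removed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $m>n$, and let $K\subseteq\R^{m-n}$ be non-empty, compact and nowhere dense. There is a Lipschitz, strongly semi-smooth map $G:\R^m\to\R^n$ with the following properties. The differential $\HG=\partial^CG$ satisfies Assumption~\ref{ass} and is geometrically compatible with $\Z$, and
\[
  \Z=\R^{m-n}\times\{0\},\qquad \X=K\times\{0\}.
\]
Every neighborhood of a point of $\X$ contains a cycle of~\eqref{eq:newton} of period two.
\end{proposition}
\begin{proof}
As $K$ is nowhere dense, we can choose inductively points $s_j\notin K$ that accumulate at every point of $K$, such that $\delta_j=\dist(s_j,K)$ satisfies $\delta_1\le1$ and $\delta_{j+1}\le\delta_j/4$. The balls $\B_{\delta_j/2}[s_j]$ are then disjoint.

Let $\chi:\R^{m-n}\to[0,1]$ be smooth, supported in $\B_{1/2}(0)$, and equal to $1$ near $0$. Let $\psi:\R\to\R$ be smooth, odd and compactly supported, with $\psi'\ge-\frac12$, $\psi(1)=0$ and $\psi'(1)=-\frac12$. For $s\in\R^{m-n}$, $\tau\in\R$ and $t\in\R^n$ define
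\[
  g(s,\tau)=\tau+\sum_j\delta_j^2\,\chi\Big(\frac{s-s_j}{\delta_j}\Big)\psi\Big(\frac{\tau}{\delta_j^2}\Big),
  \qquad G(s,t)=(g(s,t_1),t_2,\dots,t_n).
\]
The summands have disjoint supports, which accumulate only at $K\times\{0\}$, and uniformly bounded gradients. So $g$ is Lipschitz, and it is smooth outside $K\times\{0\}$. We have $g(s,0)=0$ and $\partial_\tau g\ge\frac12$, which identifies $\Z$.

The $t$-block of every $H\in\partial^CG(x)$ is diagonal with entries at least $\frac12$. Hence $H$ has rank $n$ and $\|H^+\|\le2$. For a Newton point $y$, the vector $y-\ybar$ has no $s$-component. So $\|y-\ybar\|\le2\|H(y-\ybar)\|\le2\|H\|\dist(\ybar,\A(x,H))$, which is compatibility.

We check strong semi-smoothness of $g$ at $z=(a,0)$ with $a\in K$. If $x=(s,\tau)$ lies in the $j$-th support, then $\delta_j\le2\|s-a\|$, the quantities $\tau$ and $g(x)$ are $O(\delta_j^2)$, and $\nabla_sg(x)=O(\delta_j)$. Therefore
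\[
  g(x)-\nabla g(x)(x-z)=O(\|x-z\|^2).
\]
If $x\in K\times\{0\}$, all Clarke gradients at $x$ have zero $s$-component, so the remainder vanishes. It also vanishes at all remaining points, since $g=\tau$ near them. Moreover $g(x)-\tau=O(\|x-z\|^2)$, so $g$ is differentiable at $z$.

At $(s_j,\pm\delta_j^2)$ we have $g=\pm\delta_j^2$ and $\nabla g=(0,\frac12)$. The Newton step thus exchanges the points $(s_j,\pm\delta_j^2,0,\dots,0)$, and so $K\times\{0\}\subseteq\X$. Near any other zero $G$ is smooth, so $\eta=0$ there. Theorem~\ref{thm:main}(ii), whose proof is local, shows that such a zero is attracting.
\end{proof}

In particular, $\X$ can have positive $(m-n)$-dimensional measure. So topological dimension cannot be replaced by Hausdorff dimension in Theorem~\ref{thm:main}.

\section{Application: Semi-smooth Systems}\label{sec:semi}
We now add the standard rank condition on the Clarke Jacobian. It supplies a substitute for geometric compatibility, without any continuity of $\HG$. We use it first to locate $\X$ and then to escape from it.

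\begin{definition}[Regularity]
A zero $\xbar$ is \emph{regular} if $G$ is Lipschitz near $\xbar$ and every matrix in $\partial^CG(\xbar)$ has rank $n$. We call $G$ \emph{regular on} an open convex set $B\subseteq U$ if there is a compact convex set $\cC$ of matrices of rank $n$ with
\[
  G(x)-G(x')\in\{T(x-x')\mid T\in\cC\}\quad\text{for all }x,x'\in B .
\]
\end{definition}

The Clarke Jacobian is upper semi-continuous with compact convex values, and $G(x)-G(x')$ lies in the convex hull of $\partial^CG([x,x'])(x-x')$; see~\cite[Propositions 2.6.2 and 2.6.5]{Cla}. Hence $G$ is regular on a ball around each regular zero $\xbar$, with $\cC$ a small closed neighborhood of $\partial^CG(\xbar)$.

When $G$ is regular on $B$, let $L=\max_{T\in\cC}\|T\|$, which is a Lipschitz constant on $B$. Enlarge $\Omega$ so that $\|T^+\|\le\Omega$ on $\cC$, and put $\kappa=L\Omega\ge1$. For $\xi\in\Sph$, the convex compact set $\{T^T\xi\mid T\in\cC\}$ has a unique element of least norm. This element is continuous in $\xi$ and has norm at least $1/\Omega$. Normalizing it gives a continuous map $\sigma:\Sph\to\R^m$ with
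\begin{equation}\label{eq:sigma}
  \|\sigma(\xi)\|=1,\qquad\langle\xi,T\sigma(\xi)\rangle\ge1/\Omega\quad\text{for all }T\in\cC .
\end{equation}

\begin{lemma}[Linking]\label{lem:link}
Let $G$ be regular on $B$, and let $\A\subseteq\R^m$ be any affine subspace of dimension $m-n$, with normal space $N$. Let $z\in\Z$, $w\in\A$ and $\rho>0$ satisfy $\|w-z\|\le\rho$ and $D=\B_{5\kappa\rho}[z]\subseteq B$. If every zero in $D$ has distance less than $\rho$ from $\A$, then $G$ is essential on the sphere $\{w+v\mid v\in N,\ \|v\|=\rho\}$.
\end{lemma}
\begin{proof}
The sphere lies in $D$ at distance $\rho$ from $\A$, so it contains no zero. Let $h_0(\xi)=z+3\kappa\rho\,\sigma(\xi)$ for $\xi\in\Sph$. By~\eqref{eq:sigma}, $\langle\xi,G(h_0(\xi))\rangle\ge3L\rho$.

Approximate $h_0$ within $\rho/2$ by a smooth map $h$. The image of $h-\proj_{\A}h$ is a null set in the $n$-dimensional space $N$. Translating $h$ by a suitable vector of $N$ of length less than $\rho/2$, we obtain a map $h_1$ that avoids $\A$ and is within $\rho$ of $h_0$. Put
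\[
  \nu=\frac{h_1-\proj_{\A}h_1}{\|h_1-\proj_{\A}h_1\|},\qquad h_2=h_1+\rho\nu .
\]
Then $h_2$ is within $2\rho$ of $h_0$. So it takes values in $D$, and $\langle\xi,G(h_2(\xi))\rangle\ge L\rho>0$. The linear homotopy from $G\circ h_2$ to the inclusion of $\Sph$ avoids $0$, so $G\circ h_2$ is essential.

For $\tau\in[0,1]$, the point $(1-\tau)h_2(\xi)+\tau(w+\rho\nu(\xi))$ lies in $D$. Its offset from $\A$ is a multiple of $\nu(\xi)$ of length at least $\rho$, so it is not a zero. Hence $\xi\mapsto G(w+\rho\nu(\xi))$ is essential, which proves the lemma.
\end{proof}

\begin{corollary}[Automatic Compatibility]\label{cor:compat}
Let $G$ be regular on $B$, let $\A$ be an affine subspace of dimension $m-n$, and let $w\in\A$. Suppose that $d=\dist(w,\Z)>0$ and $\B_{6\kappa d}[w]\subseteq B$. Then some zero $z'\in\B_{6\kappa d}[w]$ satisfies $\dist(z',\A)\ge d$.
\end{corollary}
\begin{proof}
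Otherwise Lemma~\ref{lem:link} applies with $\rho=d$ and with $z$ a zero nearest to $w$. It gives a zero at distance less than $d$ from $w$, which is impossible.
\end{proof}

The threshold in the next theorem depends neither on the dimensions nor on $\kappa$.

\begin{theorem}\label{thm:regular}
Every regular zero $\xbar$ with $\eta(\xbar)<1/3$ is attracting. Consequently, if all zeros are regular, then $\X$ is nowhere dense in $\Z$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:baire}, since $\X$ is closed in $\Z$.

Translate so that $\xbar=0$, and fix $\eps\in(\eta(0),1/3)$. Choose $\rho>0$ such that $G$ is regular on $B=\B_{3\rho}(0)$ and~\eqref{eq:eta} holds on $B$. Let $\Gamma=\Z\cap\B_{2\rho}[0]$ and $V=\B_r(0)$, where $0<r\le\rho/2$ and $2\eps r<(\frac13-\eps)\rho/2$. Condition (a) of Lemma~\ref{lem:criterion} holds. Let
\[
  \mathcal P=\{P_H\mid x\in V,\ H\in\HG(x)\}.
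\]
Applying~\eqref{eq:eta} to $z\in\Gamma$ and to $0$ gives $\|Pz\|\le\eps(\|z\|+2r)$ for $P\in\mathcal P$. Hence
\begin{equation}\label{eq:shell}
  \|Pz\|<\tfrac13\|z\|\quad\text{for all }P\in\mathcal P\text{ and }z\in\Z\text{ with }\rho/2\le\|z\|\le2\rho .
\end{equation}
In particular, the sphere $S_P=\{v\in\img P\mid\|v\|=\rho\}$ contains no zero. Call $P\in\mathcal P$ \emph{linked} if $G$ is essential on $S_P$.

\emph{Step 1: some $P\in\mathcal P$ is linked.}
By Lemma~\ref{lem:baire} there is $z_0\in\Z\cap V$ with $\eta(z_0)<1/(5\kappa)$. Take $H\in\HG(z_0)$ and $P=P_H$. For small $\rho'\in(0,\rho)$, all zeros in $\B_{5\kappa\rho'}[z_0]$ have distance less than $\rho'$ from $\A(z_0,H)=z_0+\ker P$. By Lemma~\ref{lem:link}, $G$ is essential on $z_0+(\rho'/\rho)S_P$.

Every zero $z\in B$ satisfies $\|P(z-z_0)\|\le\eps\|z-z_0\|$. So the spheres $z_0+\tau S_P$, $0<\tau\le1$, contain no zero, and $G$ is essential on $z_0+S_P$. Next, each point $p\in\tau z_0+S_P$, $0\le\tau\le1$, satisfies $\rho/2\le\|p\|\le3\rho/2$ and $\|Pp\|\ge\rho/2\ge\|p\|/3$. By~\eqref{eq:shell} it is not a zero. Thus $P$ is linked.

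\emph{Step 2: if $P$ is linked, $u\in\ker P$ and $\|u\|\le\rho$, then $u+\img P$ meets $\Gamma$.}
Each point $p\in\tau u+S_P$, $0\le\tau\le1$, satisfies $\|Pp\|=\rho\le\|p\|\le\sqrt2\rho$. By~\eqref{eq:shell} it is not a zero. So $G$ is essential on $u+S_P$, and it has a zero $u+v$ with $v\in\img P$ and $\|v\|<\rho$.

\emph{Step 3: if $P$ is linked and $P'\in\mathcal P$, then $\|P-P'\|\le4\sqrt2/9$ and $P'$ is linked.}
Let $\alpha=\arcsin\frac13$, so that $\sin2\alpha=4\sqrt2/9$ and $\cos2\alpha=7/9$. Let $u\in\ker P$ with $\|u\|=\rho$. Step 2 gives $z\in\Gamma$ with $(\Id-P)z=u$. By~\eqref{eq:shell}, $z$ makes an angle less than $\alpha$ both with $u$ and with $(\Id-P')z$. So $u$ makes an angle less than $2\alpha$ with a vector of $\ker P'$, and $\|P'u\|\le\rho\sin2\alpha$. Proposition~\ref{prop:proj} gives $\|P-P'\|\le\sin2\alpha$.

It follows that each $v\in S_P$ makes an angle at most $2\alpha$ with $P'v\ne0$. The points
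\[
  p=\rho\,\frac{(1-\tau)v+\tau P'v}{\|(1-\tau)v+\tau P'v\|},\qquad0\le\tau\le1,
\]
also make an angle at most $2\alpha$ with $v$. They satisfy $\|Pp\|\ge\frac79\|p\|$, so by~\eqref{eq:shell} they are not zeros. Hence $v\mapsto G(\rho P'v/\|P'v\|)$ is essential on $S_P$, and $P'$ is linked.

By Steps 1 and 3, every member of $\mathcal P$ is linked. Step 3 then gives condition (c) of Lemma~\ref{lem:criterion}, and Step 2 with $u=(\Id-P_H)x$ gives condition (b).
\end{proof}

\begin{remark}
At regular zeros, uniform Newton differentiability therefore suffices, with no compatibility and no condition on the projection onto $\Z$. By Remark~\ref{rem:eta}, even the weak uniform version with $M\Omega<1/3$ gives super-linear convergence; in~\cite{Pin} only a linear rate is indicated for the weak version. Example~\ref{ex:corner} shows that corners can satisfy $\eta<1/3$, and that some restriction on $\eta$ is needed. Example~\ref{ex:thin} shows that regularity cannot be omitted.
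\end{remark}

We obtain an under-determined version of the theorem of Qi and Sun.

\begin{corollary}\label{cor:semi}
Let $G$ be any locally Lipschitz map that is semi-smooth at its zeros, and let $\xbar$ be a zero at which all matrices in $\partial^CG(\xbar)$ have rank $n$. There are a ball $B$ around $\xbar$ and an open set $V\subseteq B$, with $V\cap\Z$ dense in $B\cap\Z$, such that~\eqref{eq:newton} with $\HG=\partial^CG$ converges Q-super-linearly to a zero from every $x^0\in V$. If $G$ is strongly semi-smooth at its zeros, the convergence is Q-quadratic.
\end{corollary}
\begin{proof}
By upper semi-continuity of $\partial^CG$, Assumption~\ref{ass} holds on a small ball $B$, and all zeros in $B$ are regular. Apply Theorem~\ref{thm:regular} and Remark~\ref{rem:rates} with $U=B$.
\end{proof}

\subsection{Restarts}
By Proposition~\ref{prop:sharp}, convergence near every regular zero requires some change of the method. We show that finitely many iterations need to be changed. As in~\cite{ChaDav}, we test the fast step and keep a linearly convergent fallback. The additional idea is to perturb the point before the fallback, so as to move the \emph{limit} away from the linearizations that failed the test. By~\eqref{eq:pointwise}, this can succeed only finitely often.

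In this subsection $G$ is regular on $B$. The fallback is the following standard descent.

\begin{lemma}[Restoration]\label{lem:restore}
Suppose that $\B_{2\Omega\|G(u)\|}[u]\subseteq B$. Start from $u_0=u$ and, as long as $G(u_i)\neq0$, put
\[
  u_{i+1}=u_i-\frac{\|G(u_i)\|}{L^2\Omega}\,\sigma\Big(\frac{G(u_i)}{\|G(u_i)\|}\Big).
\]
The points $u_i$ stay in this ball, and $\|G(u_{i+1})\|\le\sqrt{1-\kappa^{-2}}\,\|G(u_i)\|$. In particular, the ball contains a zero.
\end{lemma}
\begin{proof}
Let $f=\|G(u_i)\|$ and $h=f/(L^2\Omega)$. If $u_i,u_{i+1}\in B$, regularity and~\eqref{eq:sigma} give
\[
  \|G(u_{i+1})\|^2\le f^2-2hf/\Omega+h^2L^2=(1-\kappa^{-2})f^2 .
\]
Since $1-\sqrt{1-\kappa^{-2}}\ge1/(2\kappa^2)$, the lengths of the steps sum to at most $2\kappa^2\|G(u)\|/(L^2\Omega)=2\Omega\|G(u)\|$. The assertions follow by induction.
\end{proof}

\begin{definition}[Restarted Newton Method]\label{def:restart}
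Fix $R\ge27\kappa$. Given $x^k$ and $H_k\in\HG(x^k)$, put $r_k=\Omega\|G(x^k)\|$, compute $y^k=x^k-H_k^+G(x^k)$, and choose $H_k'\in\HG(y^k)$.
\begin{enumerate}
\item Set $x^{k+1}=y^k$ and $H_{k+1}=H_k'$ if $G(y^k)=0$, or if
\begin{equation}\label{eq:test}
  \|G(y^k)\|\le\tfrac12\|G(x^k)\|\quad\text{and}\quad\|P_{H_k'}-P_{H_k}\|\le\tfrac12 .
\end{equation}
\item Otherwise \emph{restart}. Select $u^k\in\B_{Rr_k}[x^k]$. By Lemma~\ref{lem:restore} or in any other way, find $x^{k+1}$ with
\[
  \|x^{k+1}-u^k\|\le2\Omega\|G(u^k)\|,\qquad
  \|G(x^{k+1})\|\le\min\{\|G(u^k)\|,\tfrac12\|G(x^k)\|\},
\]
and choose $H_{k+1}\in\HG(x^{k+1})$.
\end{enumerate}
\end{definition}

We consider two rules for selecting $u^k$. The \emph{random rule} draws it uniformly from $\B_{Rr_k}[x^k]$, conditionally on the past. All other choices are then assumed to be measurable. To describe the second rule, put
\[
  \Lambda=R+2(1+\kappa R),\qquad\beta=\frac1{8\kappa(1+2(1+\Lambda)\kappa)},
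\]
and define the $1$-Lipschitz function
\[
  \Delta_k(u)=\max\{\dist(u,\A(x^k,H_k)),\ \dist(u,\A(y^k,H_k'))\}.
\]
Call $u$ \emph{productive} at iteration $k$ if
\begin{equation}\label{eq:productive}
  \Delta_k(u)\ge\frac{r_k}{8\kappa}+2(1+\Lambda)\Omega\|G(u)\|.
\end{equation}
Fix a finite set $\mathcal N\subseteq\B_R[0]$ such that every point of $\B_R[0]$ is within $\beta$ of $\mathcal N$. The \emph{deterministic rule} selects a productive point of $x^k+r_k\mathcal N$.

\begin{theorem}[Finitely Many Restarts]\label{thm:restart}
Let Assumption~\ref{ass} hold, let $G$ be regular on $B$, and suppose that $\B_{2\Lambda r_0}[x^0]\subseteq B$. Under either rule, the restarted method is well defined, satisfies $\|G(x^{k+1})\|\le\frac12\|G(x^k)\|$ for all $k$, and converges to a zero. Only finitely many restarts occur, always under the deterministic rule and almost surely under the random rule. After the last restart the iterates form a fast Newton sequence.
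\end{theorem}
\begin{proof}
Assume inductively that $\B_{2\Lambda r_k}[x^k]\subseteq B$. We have $\|y^k-x^k\|\le r_k$, and $\Omega\|G(u)\|\le(1+\kappa R)r_k$ for $u\in\B_{Rr_k}[x^k]$. So iteration $k$, including the restoration, takes place in $\B_{\Lambda r_k}[x^k]$. Since $r_{k+1}\le r_k/2$, the balls $\B_{2\Lambda r_k}[x^k]$ are nested. The induction is complete once we know that productive points are available.

Suppose that iteration $k$ is a restart, so that $r_k>0$. Drop the index $k$, and write $\A=\A(x,H)$ and $\A'=\A(y,H')$. We claim that there is a zero $z$ with
\begin{equation}\label{eq:witness}
  \|z-x\|\le26\kappa r,\qquad\Delta(z)\ge\frac r{4\kappa}.
\end{equation}
Consider any $w\in\A$ with $\|w-x\|\le2r$, and let $d=\dist(w,\Z)$. Lemma~\ref{lem:restore} gives $\dist(x,\Z)\le2r$, so $d\le4r$ and $\B_{6\kappa d}[w]\subseteq\B_{26\kappa r}[x]\subseteq B$. If $d\ge r/(4\kappa)$ for one such $w$, then Corollary~\ref{cor:compat} proves the claim.

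Otherwise all these points $w$ have distance less than $r/(4\kappa)$ from $\Z$. Taking $w=y$ gives $\|G(y)\|\le Lr/(4\kappa)=\frac14\|G(x)\|$. So it is the second condition in~\eqref{eq:test} that has failed. By Proposition~\ref{prop:proj}, there is a unit vector $v\in\ker H$ with $\|P_{H'}v\|>\frac12$. By~\eqref{eq:dist},
\[
  \dist(y+rv,\A')+\dist(y-rv,\A')\ge2r\|P_{H'}v\|>r .
\]
So one of the points $w=y\pm rv$ has distance more than $r/2$ from $\A'$. A zero nearest to this point satisfies~\eqref{eq:witness}. The claim is proved.

The ball $\B_{\beta r}[z]$ lies in $\B_{Rr}[x]$. Each of its points $u$ satisfies $\Delta(u)\ge r/(4\kappa)-\beta r$ and $\Omega\|G(u)\|\le\kappa\beta r$. By the choice of $\beta$, all these points are productive. Hence the deterministic rule is well defined, and the random rule selects a productive point with conditional probability at least $(\beta/R)^m$.

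By the nesting of the balls, $x^k$ converges to a zero $x^*\in B$, and
\begin{equation}\label{eq:tail}
  \|x^k-x^*\|\le2\Lambda r_k,\qquad\|y^k-x^*\|\le(2\Lambda+1)r_k .
\end{equation}
Suppose that iteration $k$ is a restart with productive $u^k$. Then
\[
  \|x^*-u^k\|\le2\Lambda r_{k+1}+2\Omega\|G(u^k)\|\le2(1+\Lambda)\Omega\|G(u^k)\|,
\]
and~\eqref{eq:productive} gives $\Delta_k(x^*)\ge r_k/(8\kappa)$. On the other hand,~\eqref{eq:tail} and~\eqref{eq:pointwise} at $x^*$ give $\Delta_k(x^*)=o(r_k)$. Thus every run has only finitely many productive restarts. This settles the deterministic rule.

For the random rule we use L\'evy's extension of the Borel--Cantelli lemma~\cite[Theorem 12.15]{Wil}. For a filtration $(\mathcal F_k)$ and events $S_k\in\mathcal F_{k+1}$, it states that almost surely on $\{\sum_k\mathbb P(S_k\mid\mathcal F_k)=\infty\}$ infinitely many $S_k$ occur. Let $\mathcal F_k$ describe the run up to and including the test in iteration $k$, and let $S_k$ be the event that this iteration is a productive restart. The series diverges on the event of infinitely many restarts. That event therefore has probability zero.

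After the last restart we have a Newton sequence. If it reaches a zero, it is constant from then on and hence fast. Otherwise~\eqref{eq:test} holds for all large $k$. Lemma~\ref{lem:improve} applies with $\gamma=q=\frac12$ and gives~\eqref{eq:fast1}. Finally, $r_k\le\kappa\dist(x^k,\Z)$, so~\eqref{eq:tail} gives~\eqref{eq:fast2}.
\end{proof}

\begin{corollary}\label{cor:restart}
Under the hypotheses of Corollary~\ref{cor:semi}, the restarted method converges Q-super-linearly from every $x^0$ near $\xbar$, almost surely if the random rule is used. The convergence is Q-quadratic if $G$ is strongly semi-smooth at its zeros. All but finitely many iterations are steps~\eqref{eq:newton}, each requiring one new value of $G$ and one new element of $\partial^CG$.
\end{corollary}
\begin{proof}
On a small ball $B$ around $\xbar$, Assumption~\ref{ass} holds and $G$ is regular. Since $r_0\to0$ as $x^0\to\xbar$, Theorem~\ref{thm:restart} and Remark~\ref{rem:rates} apply.
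\end{proof}

\begin{remark}
The second condition in~\eqref{eq:test} cannot be omitted. For $1<a\le\sqrt3$, the linearly convergent sequences of Example~\ref{ex:corner} satisfy the first condition in every iteration.
\end{remark}

\subsection{Complementarity Constraints}
Let $\mathcal K$ be the non-negative orthant or the cone of positive semidefinite matrices. Let $F$ have a locally Lipschitz Jacobian, and consider
\[
  G(x,y,z)=\begin{bmatrix}F(x,y,z)\\ x-\proj_{\mathcal K}(x-y)\end{bmatrix}.
\]
The second block vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. The map $G$ is strongly semi-smooth; see~\cite{SunSun} for the semidefinite case. Every element of $\partial^CG$ has the form
\[
  \begin{bmatrix}\nabla_xF&\nabla_yF&\nabla_zF\\ \Id-W&W&0\end{bmatrix}
\]
for some matrix $W$. The block $[\,\Id-W\ \ W\,]$ is surjective for every $W$. So a zero is regular as soon as $\nabla_zF$ is surjective there. Corollaries~\ref{cor:semi} and~\ref{cor:restart} then give Q-quadratic convergence, and the second applies near every such zero, whether or not it is strictly complementary.

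The model problem of~\cite{Pin} is
\[
  G(x,y,z)=\begin{bmatrix}Ax+b-y+z\\ \min(1-x,y)\end{bmatrix}.
\]
Its zero set has a corner wherever $1-x_i=y_i=0$. With $\HG=\partial^CG$, uniform Newton differentiability fails at these points, as in Example~\ref{ex:corner}. However, $G$ is regular on the whole space, with
\[
  \cC=\left\{\begin{bmatrix}A&-\Id&\Id\\-D&\Id-D&0\end{bmatrix}\ \middle|\ D\text{ diagonal with entries in }[0,1]\right\}.
\]
As $G$ is piecewise affine, the remainder in~\eqref{eq:nd} vanishes near each zero. By Theorem~\ref{thm:restart} and Remark~\ref{rem:rates}, the restarted method finds an exact zero in finitely many iterations from every starting point, almost surely under the random rule.

\section{Conclusions and Further Work}
The pointwise hypotheses of the square non-smooth Newton theorem also govern under-determined systems. They give Q-super-linear convergence of the unmodified iteration outside a set of dimension at most $m-n-1$, and this bound is sharp. Under the rank condition on the Clarke Jacobian, finitely many restarts handle the remaining zeros.

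Two quantitative questions are left open. We do not know the largest constant that can replace $1/3$ in Theorem~\ref{thm:regular}. We also give no bound on the number of restarts: the probability $(\beta/R)^m$ and the size of $\mathcal N$ depend exponentially on $m$, although every iteration halves the residual. It would be useful to have polynomial bounds for structured classes such as complementarity systems.

\end{document}
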